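\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\rf}{\mathrm{ref}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of Mean-Square Convergence of Three-Level MGRIT\\
for Linear Stochastic Evolution Equations with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the mean-square error estimate of Zhang and Xu for
three-level multigrid reduction in time (MGRIT) with F-relaxation. The setting
is theirs: the equation is linear with additive noise, its self-adjoint,
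uniformly negative drift shares an eigenbasis with the noise covariance, and
the method uses exponential Euler on the finest grid and implicit Euler on the
other two. Starting from a sequential solve on the intermediate grid, the error
after $k$ iterations, relative to the finest-grid solution, is at most
$\sqrt2\,q_\ast^kJ_2^{(r-1)_+}\mathcal R_{r,B}\Delta T_1^r$ at the
intermediate grid points, whenever $0\le r\le k+1$ and the noise regularity norm
$\mathcal R_{r,B}$ is finite. Here $\Delta T_1$ is the intermediate step, $J_2$
is the second coarsening factor, and $q_\ast=2\ee^{-1}+\ee^{-2}<1$. Both the
initialization and the iteration are handled by one device: each modal error is
bounded by a weighted average of an earlier error and the desired bound. The
proof needs no auxiliary trajectory or coupled error system, and it makes the
constant in the estimate explicit.
\end{abstract}

\section{Introduction}

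Parallel-in-time methods replace a long sequential time integration by an
iteration in which the expensive steps can be performed concurrently. They are
useful only if few iterations are needed, so one wants error bounds at a fixed
iteration count. For a stochastic evolution equation, such a bound must follow
each spatial frequency separately, since the attainable order is determined by
how the noise is distributed over the frequencies.

The two-level prototype is the parareal method~\cite{LMT}. For a scalar problem
with fine and coarse propagation factors $f$ and $b$, where $|b|<1$, Gander and
Vandewalle~\cite{GV} obtained the convergence factor $|f-b|/(1-|b|)$. Multigrid
reduction in time (MGRIT)~\cite{Falgout} allows further levels. Its two-level
theory is developed in~\cite{Dobrev}, and Hessenthaler et al.~\cite{Hessenthaler}
bound the three-level error propagator through its row and column sums. A
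multigrid interpretation of three-level parareal is given in~\cite{FGK}.

In the stochastic setting, Br\'ehier and Wang~\cite{BW} studied how the order of
parareal for parabolic equations depends on the iteration count and on the
noise. Zhang and Xu~\cite{ZX} recently treated three-level MGRIT with
F-relaxation (F-MGRIT) for
\begin{equation}\label{eq:model}
  \mathrm du(t)=(A+B)u(t)\,\mathrm dt+Q^{1/2}\,\mathrm dW(t),\qquad u(0)=0,
\end{equation}
where $A$, $B$ and $Q$ are self-adjoint with a common eigenbasis and $A+B$ is
uniformly negative. Their main result, \cite[Theorem~5.1]{ZX}, combines a
grid-independent contraction factor with temporal order up to $k+1$ after $k$
iterations, for sufficiently regular noise. We know of no other proof of it.

Most of the work in that proof lies in two places. To estimate one iteration, it
introduces the trajectory that an exact solve on the intermediate level would
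produce. It then derives coupled recursions for the error of this trajectory and
for the deviation from it, and reassembles the true error from the two. To
estimate the initial error, it expands the variance as a double sum, splits the
sum in two, and treats each part separately at low and at high frequencies.

We replace both arguments by the following discrete maximum principle. Let
$R\ge0$ and let $a_0,\dots,a_N$ be real numbers with $a_0=0$. Suppose that for
each $n\ge1$ there are an index $0\le n'<n$ and a weight $\theta\in[0,1]$, both
allowed to depend on $n$, such that
\begin{equation}\label{eq:mp}
  a_n\le\theta a_{n'}+(1-\theta)R.
\end{equation}
Then $a_n\le R$ for all $n$, by induction on $n$. This leads to three changes.
\begin{enumerate}
\item The iteration error is estimated directly. At coarse points and at
  relaxation points it satisfies the same scalar identity, with $n'=n-J_2$ and
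  $n'=n-1$ respectively, where $J_2$ is the second coarsening factor. Adding up
  the coefficients in this identity gives~\eqref{eq:mp}.
\item The variance of the initial error satisfies~\eqref{eq:mp} by convexity of
  the square. This is a computation over one time step, and it is valid at all
  frequencies.
\item We recover \cite[Theorem~5.1]{ZX} under the same hypotheses and with the
  same contraction factor. Its unspecified constant $C_{\mathrm{init}}$ becomes
  $\sqrt2$.
\end{enumerate}

The principle~\eqref{eq:mp} is classical; it is the triangular case of the
diagonal dominance argument (see, e.g.,~\cite{Varah}). Separating a centered
local error from the rest of a one-step error is also standard in mean-square
analysis~\cite{MT}. From~\cite{ZX} we keep the notation, the reduction to an
initial estimate and a one-iteration estimate for each mode, the scalar bounds
\eqref{eq:alpha}--\eqref{eq:ratio}, and the final summation over modes. Every
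estimate that we use is proved below.

Section~\ref{sec:setting} states the hypotheses and Section~\ref{sec:method}
recalls the method. The two modal estimates are proved in
Section~\ref{sec:modal}, and the theorem is deduced in Section~\ref{sec:main}.
Section~\ref{sec:conclusion} contains closing comments.

\section{Setting and preliminaries}\label{sec:setting}

Equation~\eqref{eq:model} is posed on a time interval $[0,T]$ in a real
separable Hilbert space $H$. We write $a\wedge b:=\min\{a,b\}$,
$a_+:=\max\{a,0\}$ and $\N_0:=\{0,1,2,\dots\}$.

\begin{assumption}\label{ass}
The operators $A$, $B$ and $Q$ are self-adjoint, with $A$ negative definite, $B$
bounded and $Q$ nonnegative. They have a common orthonormal eigenbasis
$\{e_p\}_{p\ge1}$ of $H$, and for some $\eta_0>0$,
\[
  (A+B)e_p=-\eta_pe_p,\qquad Qe_p=\gamma_pe_p,\qquad \eta_p\ge\eta_0,
  \qquad p\ge1.
\]
\end{assumption}

The cylindrical Wiener process is $W=\sum_p\beta_pe_p$, with independent
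standard Brownian motions $\beta_p$ on a probability space
$(\Omega,\mathcal F,\mathbb P)$. The regularity of the noise is measured by
\[
  \mathcal R_{r,B}:=\Bigl(\sum_{p\ge1}\eta_p^{2r-1}\gamma_p\Bigr)^{1/2},
  \qquad r\ge0.
\]
In Sections~\ref{sec:method} and~\ref{sec:modal} we suppose that
Assumption~\ref{ass} holds and that $\mathcal R_{0,B}<\infty$. The trace of $Q$
may be infinite.

\section{Temporal discretization and the F-MGRIT iteration}\label{sec:method}

Fix integers $J_1,J_2\ge2$ and $N_2\ge1$, and put $N_1:=J_2N_2$. The step sizes
on Levels 1, 0 and 2 are
\[
  \Delta T_1:=T/N_1,\qquad \delta t_0:=\Delta T_1/J_1,\qquad
  \Delta T_2:=J_2\Delta T_1.
\]
Let $t_n:=n\Delta T_1$. For $1\le i\le J_1$, let $\Delta\beta_{n,i,p}$ be the
increment of $\beta_p$ over $[t_n+(i-1)\delta t_0,\,t_n+i\delta t_0]$. The
exponential Euler step on Level~0 and the implicit Euler steps on Levels~1
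and~2 act on $Y=\sum_py_pe_p$ by
\begin{align*}
  \Phi_{0,n,i}(Y)&:=\sum_{p\ge1}\ee^{-\eta_p\delta t_0}
     \bigl(y_p+\sqrt{\gamma_p}\,\Delta\beta_{n,i,p}\bigr)e_p,\\
  G_{1,n}(Y)&:=\sum_{p\ge1}
     \frac{y_p+\sqrt{\gamma_p}\,\bigl(\beta_p(t_{n+1})-\beta_p(t_n)\bigr)}
          {1+\eta_p\Delta T_1}\,e_p,\\
  G_{2,m}(Y)&:=\sum_{p\ge1}
     \frac{y_p+\sqrt{\gamma_p}\,
           \bigl(\beta_p(t_{(m+1)J_2})-\beta_p(t_{mJ_2})\bigr)}
          {1+\eta_p\Delta T_2}\,e_p.
\end{align*}
In each case the noise term of mode $p$ has variance at most
$\gamma_ph(1+\eta_ph)^{-2}\le\gamma_p/\eta_p$, where $h$ is the step size. Since
$\mathcal R_{0,B}<\infty$, all three maps send $L^2(\Omega;H)$ into itself.

Set $F_{0,n}:=\Phi_{0,n,J_1}\circ\dots\circ\Phi_{0,n,1}$. All trajectories
vanish at $n=0$. The reference trajectory and the initial iterate are given by
\[
  X^{\rf}_{1,n+1}:=F_{0,n}(X^{\rf}_{1,n}),\qquad
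  X^{(0)}_{1,n+1}:=G_{1,n}(X^{(0)}_{1,n}),\qquad 0\le n<N_1.
\]
The $k$th iterate determines the corrected Level-1 steps and their compositions,
\begin{align}
  \Psi^{(k)}_{1,n}(Y)
   &:=F_{0,n}(X^{(k)}_{1,n})+G_{1,n}(Y)-G_{1,n}(X^{(k)}_{1,n}),\label{eq:psi}\\
  F^{(k)}_{1,m}
   &:=\Psi^{(k)}_{1,(m+1)J_2-1}\circ\dots\circ\Psi^{(k)}_{1,mJ_2}.\notag
\end{align}
For $1\le n\le N_1$, the next iterate is defined by
\begin{align}
  X^{(k+1)}_{1,n}
   &:=F^{(k)}_{1,m}(X^{(k)}_{1,mJ_2})+G_{2,m}(X^{(k+1)}_{1,mJ_2})
      -G_{2,m}(X^{(k)}_{1,mJ_2})
   &&\text{if }n=(m+1)J_2,\label{eq:C}\\
  X^{(k+1)}_{1,n}
   &:=\Psi^{(k)}_{1,n-1}(X^{(k+1)}_{1,n-1})
   &&\text{if }J_2\nmid n.\label{eq:F}
\end{align}
These are the C-point and F-point updates of~\cite[(3.1)--(3.2)]{ZX}. Each
$X^{\rf}_{1,n}$ and $X^{(k)}_{1,n}$ is built from $0$ by finitely many time
steps, sums and differences, and therefore lies in $L^2(\Omega;H)$.

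\section{Modal error analysis}\label{sec:modal}

Let $\|\cdot\|$ be the norm of $L^2(\Omega)$, and define
\[
  \varepsilon^{(k)}_{n,p}:=(X^{(k)}_{1,n}-X^{\rf}_{1,n},e_p)_H,\qquad
  M^{(k)}_p:=\max_{0\le n\le N_1}\|\varepsilon^{(k)}_{n,p}\|,\qquad
  z_p:=\eta_p\Delta T_1.
\]
In this section we fix $p$, drop it from the notation, and set
\[
  \sigma:=\sqrt{\gamma/\eta},\qquad d:=\ee^{-\eta\delta t_0},\qquad
  f:=d^{J_1}=\ee^{-z},\qquad b:=\frac1{1+z},\qquad c_j:=\frac1{1+jz}.
\]
On this mode, the linear parts of $F_{0,n}$, $G_{1,n}$ and $G_{2,m}$ are
multiplication by $f$, $b=c_1$ and $c_{J_2}$, respectively. We will use
$1-f\le z$ and
\begin{equation}\label{eq:order}
  f^j\le b^j\le c_j<1,\qquad j=1,2,\dots,
\end{equation}
which restates $\ee^{jz}\ge(1+z)^j\ge1+jz>1$.

\subsection{Initialization estimate}

\begin{lemma}\label{lem:init}
The initial error satisfies $M^{(0)}\le\sqrt2\,\sigma\,(1\wedge z)$.
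\end{lemma}

\begin{proof}
Let $x_n$ and $y_n$ be the modal coefficients of $X^{(0)}_{1,n}$ and
$X^{\rf}_{1,n}$. Both are obtained from $0$ by steps
$w\mapsto a(w+\sqrt\gamma\,\Delta\beta)$ with independent centered increments of
variance $h$, where $(a,h)$ is $(b,\Delta T_1)$ or $(d,\delta t_0)$. In either
case $a^{-2}\ge1+2\eta h$, so
\begin{equation}\label{eq:var}
  \|x_n\|^2,\ \|y_n\|^2\le\gamma h\sum_{i\ge1}a^{2i}
  =\frac{\gamma h}{a^{-2}-1}\le\frac{\sigma^2}2 .
\end{equation}
The triangle inequality gives $M^{(0)}\le\sqrt2\,\sigma$.

To gain the factor $z$, subtract the two schemes over one Level-1 interval. The
error $\varepsilon_n:=x_n-y_n$ satisfies
\[
  \varepsilon_{n+1}=f\varepsilon_n+(1-f)\rho x_n+\xi_n,\qquad
  \rho:=\frac{b-f}{1-f},\qquad
  \xi_n:=\sqrt\gamma\sum_{i=1}^{J_1}(b-d^{J_1-i+1})\Delta\beta_{n,i}.
\]
Since $1-b=zb$ and $1-f\le z$, and since $b$ and $d,\dots,d^{J_1}$ all lie in
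$[f,1]$, we have
\[
  0\le\rho=1-\frac{zb}{1-f}\le1-b\le z,\qquad
  \|\xi_n\|^2\le\gamma\Delta T_1(1-f)^2\le(1-f)\sigma^2z^2 .
\]
The variable $\xi_n$ is centered and independent of $(\varepsilon_n,x_n)$.
Convexity of the square and~\eqref{eq:var} therefore give
\[
  \|\varepsilon_{n+1}\|^2
  \le f\|\varepsilon_n\|^2+(1-f)\rho^2\|x_n\|^2+\|\xi_n\|^2
  \le f\|\varepsilon_n\|^2+(1-f)\,2\sigma^2z^2 .
\]
This is~\eqref{eq:mp} with $R=2\sigma^2z^2$. Hence
$M^{(0)}\le\sqrt2\,\sigma z$.
\end{proof}

\subsection{One-iteration estimate}

\begin{lemma}\label{lem:step}
Let $q_\ast:=2\ee^{-1}+\ee^{-2}=0.871\ldots$. For every $k\in\N_0$,
\[
  M^{(k+1)}\le q_\ast(1\wedge J_2z)\,M^{(k)}.
\]
\end{lemma}

\begin{proof}
Write $u_n:=\varepsilon^{(k)}_n$ and $v_n:=\varepsilon^{(k+1)}_n$. Subtracting
$X^{\rf}_{1,n+1}=F_{0,n}(X^{\rf}_{1,n})$ from~\eqref{eq:psi} shows that
$\Psi^{(k)}_{1,n}$ turns a modal error $w$ at $t_n$ into the modal error
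$bw-(b-f)u_n$ at $t_{n+1}$. We apply this $J_2$ times in~\eqref{eq:C} and once
in~\eqref{eq:F}. In both cases the result is
\begin{equation}\label{eq:rec}
  v_n=c_jv_{n-j}-(c_j-b^j)u_{n-j}-(b-f)\sum_{s=1}^jb^{s-1}u_{n-s},
  \qquad 1\le n\le N_1,
\end{equation}
where $j=J_2$ if $J_2\mid n$ and $j=1$ otherwise. (For $j=1$ the middle term
vanishes, because $c_1=b$.) By~\eqref{eq:order}, the weights with which the old
errors are subtracted are nonnegative. Their sum is
\[
  c_j-b^j+(b-f)\frac{1-b^j}{1-b}=(1-c_j)\kappa_j,\qquad\text{where}\quad
  \kappa_j:=\frac{1-f}{1-b}\cdot\frac{1-b^j}{1-c_j}-1 .
\]
Consequently,
\[
  \|v_n\|\le c_j\|v_{n-j}\|+(1-c_j)\,\kappa_jM^{(k)} .
\]
By~\eqref{eq:mp}, it remains to check that $\kappa_j\le q_\ast(1\wedge J_2z)$
for $j\in\{1,J_2\}$.

For $x>0$, the bound $s\ee^{-s}\le s\wedge\ee^{-1}$ on $s\ge0$ gives
\begin{equation}\label{eq:alpha}
  \alpha(x):=\frac{1-\ee^{-x}}{1-(1+x)^{-1}}-1
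  =\frac1x\int_0^xs\ee^{-s}\,\mathrm ds
  \in\Bigl[0,\ \frac x2\wedge\frac1\ee\Bigr].
\end{equation}
Since $b^j\ge\ee^{-jz}$, the two ratios in $\kappa_j$ satisfy
\begin{equation}\label{eq:ratio}
  \frac{1-f}{1-b}=1+\alpha(z),\qquad \frac{1-b^j}{1-c_j}\le1+\alpha(jz).
\end{equation}
Thus $\kappa_j\le\alpha(z)+\alpha(jz)+\alpha(z)\alpha(jz)\le q_\ast$. As
$J_2\ge2$, we also have $\alpha(z)\le J_2z/4$ and $\alpha(jz)\le J_2z/2$, so the
same sum is at most
\[
  \Bigl(\frac14+\frac12+\frac1{4\ee}\Bigr)J_2z<0.85\,J_2z<q_\ast J_2z .\qedhere
\]
\end{proof}

\begin{remark}
The number $\kappa_{J_2}$ equals the factor $\mathcal K_{J_2}(z)$ that is
obtained from the coupled recursions in~\cite[Lemma~5]{ZX}, and
$\kappa_1\le\kappa_{J_2}$ by~\eqref{eq:order}. The direct argument therefore
also gives the finer estimate $M^{(k+1)}\le\mathcal K_{J_2}(z)M^{(k)}$ of that
lemma.
\end{remark}

\section{Mean-square error estimates for fixed iteration counts}\label{sec:main}

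We can now prove \cite[Theorem~5.1]{ZX} with $C_{\mathrm{init}}=\sqrt2$. We
include the endpoint $r=0$, which is the geometric error bound
of~\cite[Corollary~1]{ZX}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and consider the iteration of
Section~\ref{sec:method} with $J_1,J_2\ge2$. Let $k\in\N_0$ and $0\le r\le k+1$,
and suppose that $\mathcal R_{r,B}<\infty$. Then the reference values and all
iterates belong to $L^2(\Omega;H)$. With $q_\ast=2\ee^{-1}+\ee^{-2}$ and
$z_p=\eta_p\Delta T_1$, we have
\begin{equation}\label{eq:modal}
  M^{(k)}_p\le\sqrt2\,q_\ast^k\Bigl(\frac{\gamma_p}{\eta_p}\Bigr)^{1/2}
  (1\wedge z_p)(1\wedge J_2z_p)^k,\qquad p\ge1,
\end{equation}
and
\begin{equation}\label{eq:main}
  \max_{0\le n\le N_1}\|X^{(k)}_{1,n}-X^{\rf}_{1,n}\|_{L^2(\Omega;H)}
  \le\sqrt2\,q_\ast^kJ_2^{(r-1)_+}\mathcal R_{r,B}\,\Delta T_1^r .
\end{equation}
\end{theorem}

\begin{proof}
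We have $\mathcal R_{0,B}\le\eta_0^{-r}\mathcal R_{r,B}<\infty$, so
Sections~\ref{sec:method} and~\ref{sec:modal} apply. Square integrability was
shown in Section~\ref{sec:method}. Lemma~\ref{lem:init} and $k$ applications of
Lemma~\ref{lem:step} give~\eqref{eq:modal}.

For $x>0$ and $0\le s\le m$ we have $(1\wedge x)^m\le x^s$. Since
$(r-1)_+\le k$, this yields
\[
  (1\wedge z_p)(1\wedge J_2z_p)^k\le z_p^{\,r\wedge1}(J_2z_p)^{(r-1)_+}
  =J_2^{(r-1)_+}\eta_p^r\Delta T_1^r .
\]
By Parseval's identity and~\eqref{eq:modal}, for every $n$,
\[
  \|X^{(k)}_{1,n}-X^{\rf}_{1,n}\|_{L^2(\Omega;H)}^2
  \le\sum_{p\ge1}(M^{(k)}_p)^2
  \le2q_\ast^{2k}J_2^{2(r-1)_+}\Delta T_1^{2r}
     \sum_{p\ge1}\eta_p^{2r-1}\gamma_p ,
\]
which is~\eqref{eq:main}.
\end{proof}

\begin{remark}
Finite termination \cite[Theorem~4.1]{ZX} can also be read off
from~\eqref{eq:rec}. If $u_n=0$ for $n\le k$, then $v_n=0$ for $n\le k+1$, by
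induction on $n$. Hence $X^{(k)}_{1,n}=X^{\rf}_{1,n}$ for
$0\le n\le k\wedge N_1$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under the hypotheses of Zhang and Xu, their mean-square estimate for three-level
F-MGRIT follows from two applications of the maximum principle~\eqref{eq:mp} and
a summation over modes. The distribution of the noise enters the modal estimates
only through the initial error. The iteration is governed by the single
recursion~\eqref{eq:rec}, in which all old errors appear with the same sign.
This sign structure comes from the ordering~\eqref{eq:order} of the exponential
and implicit Euler factors. Integrators that violate this ordering, drifts that
cannot be diagonalized, and multiplicative noise are not covered by the
argument.

\begin{thebibliography}{99}

\bibitem{BW}
C.-E. Br\'ehier and X. Wang,
On parareal algorithms for semilinear parabolic stochastic PDEs.
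SIAM J. Numer. Anal. \textbf{58}, 254--278 (2020). arXiv:1902.05370.

\bibitem{Dobrev}
V. A. Dobrev, Tz. Kolev, N. A. Petersson and J. B. Schroder,
Two-level convergence theory for multigrid reduction in time (MGRIT).
SIAM J. Sci. Comput. \textbf{39}, S501--S527 (2017).

\bibitem{Falgout}
R. D. Falgout, S. Friedhoff, Tz. V. Kolev, S. P. MacLachlan and J. B. Schroder,
Parallel time integration with multigrid.
SIAM J. Sci. Comput. \textbf{36}, C635--C661 (2014).

\bibitem{FGK}
S. Friedhoff, M. J. Gander and F. Kwok,
Multigrid interpretation of a three-level parareal algorithm.
In: Domain Decomposition Methods in Science and Engineering XXVII. Springer.
\url{https://giref.ulaval.ca/~fkwok/docs/DD27_3lvl.pdf}.

\bibitem{GV}
M. J. Gander and S. Vandewalle,
Analysis of the parareal time-parallel time-integration method.
SIAM J. Sci. Comput. \textbf{29}, 556--578 (2007).

\bibitem{Hessenthaler}
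A. Hessenthaler, B. S. Southworth, D. Nordsletten, O. R\"ohrle, R. D. Falgout
and J. B. Schroder,
Multilevel convergence analysis of multigrid-reduction-in-time.
SIAM J. Sci. Comput. \textbf{42}, A771--A796 (2020). arXiv:1812.11508.

\bibitem{LMT}
J.-L. Lions, Y. Maday and G. Turinici,
R\'esolution d'EDP par un sch\'ema en temps ``parar\'eel''.
C. R. Acad. Sci. Paris S\'er. I Math. \textbf{332}, 661--668 (2001).

\bibitem{MT}
G. N. Milstein and M. V. Tretyakov,
Stochastic Numerics for Mathematical Physics. Springer, Berlin (2004).

\bibitem{Varah}
J. M. Varah,
A lower bound for the smallest singular value of a matrix.
Linear Algebra Appl. \textbf{11}, 3--5 (1975).

\bibitem{ZX}
L. Zhang and Z. Xu,
Mean-square convergence analysis of a three-level MGRIT method for linear
stochastic evolution equations with additive noise.
arXiv:2610.39962 (2026).

\end{thebibliography}

\end{document}
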